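\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\descr}[1]{\vspace{0.2cm} \noindent \textbf{#1}}

\title{Short Proofs of Privacy Bounds for Counting Queries\\ on a Quantum Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy limits what the answer to a query can reveal about one row of a dataset. Mukherjee, Asghar and Brennen recently studied two private ways of answering a counting query on a quantum encoded dataset of $n$ rows: repeated measurement and amplitude estimation. Each rests on one theorem, and we give short, self-contained proofs of both. For amplitude estimation, the theorem says that the estimated angle has global sensitivity $\sin^{-1}(1/\sqrt{n})$. We replace its proof, which takes four lemmas and a case analysis, by one line of algebra. For repeated measurement, the theorem gives a family of amplified privacy parameters. Its original proof equates a conditional probability with an unconditional one. We obtain the same parameters from a coupling and Jensen's inequality whenever the stated privacy loss is nonnegative, as the definition of privacy requires. An example shows that this condition cannot be dropped.
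\end{abstract}

\section{Introduction}
We consider the problem of privately releasing the fraction $\alpha$ of the rows of a dataset that satisfy a predicate, when the dataset is stored as a uniform superposition of its $n$ rows. Mukherjee, Asghar and Brennen~\cite{mab} analyze two solutions. One measures many copies of the state and adds Laplace noise to the average outcome. The other runs amplitude estimation~\cite{bhmt}, which estimates the angle $\theta_\alpha \in [0,\pi/2]$ with $\sin^2\theta_\alpha = \alpha$, and adds the noise to this angle.

To calibrate the second method, one has to know how far $\theta_\alpha$ can move when one row changes. The sharp answer is Theorem~8 of~\cite{mab}, which its authors call their main contribution for that method. The first method has its own central result, Theorem~6 of~\cite{mab}, which quantifies the privacy gained from the randomness of measurement. Our contributions are as follows.

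\begin{itemize}
\item We prove the sensitivity theorem at full strength by the computation
\[
\sin^2(\theta_\alpha - \theta_{\alpha'})
= \Big(\sqrt{\alpha(1-\alpha')} - \sqrt{\alpha'(1-\alpha)}\Big)^2
\leq \big|\alpha(1-\alpha') - \alpha'(1-\alpha)\big|
= |\alpha - \alpha'|.
\]
It uses no calculus, lemmas or cases, and it also identifies when equality holds (Section~\ref{sec:angle}). The inequality between the two ends is not new (see Section~\ref{sec:related}). The simplification lies in this derivation and in noticing that the theorem needs nothing else.

\item We prove the amplification theorem, with the parameters $(\epsilon'_k,\delta_k)$ of~\cite{mab}, from a single lemma on the Laplace distribution (Section~\ref{sec:direct}). This also closes a gap in the original argument. The formula for $\epsilon'_k$ can be negative, which the definition of privacy in~\cite{mab} does not allow. In that range we prove $(0,\delta_k)$-differential privacy, and show that the inequality with the negative value can fail (Appendix~\ref{app:examples}).
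\end{itemize}

\section{Background}
This section fixes the notation, which mostly follows~\cite{mab}.

\subsection{Differential Privacy}
A dataset is a tuple $D = (x_1,\ldots,x_n)$ of rows in $\{0,1\}^m$. Datasets that differ in exactly one row are \emph{neighbors}. A \emph{counting query} is a function $q:\{0,1\}^m \to \{0,1\}$, and its answer on $D$ is $\alpha = q(D) = \frac1n\sum_i q(x_i)$. The \emph{global sensitivity} of a real function of the dataset is its largest change between neighbors. For a counting query it is at most $1/n$.

\begin{definition}[Differential Privacy~\cite{dmns,dr}]
Let $\epsilon,\delta \geq 0$. A mechanism $\M$ is $(\epsilon,\delta)$-differentially private (DP) if
\begin{equation}
\label{eq:dp}
\Pr[\M(D)\in S] \leq e^{\epsilon}\Pr[\M(D')\in S] + \delta
\end{equation}
for all neighbors $D, D'$ and all measurable sets $S$.
\end{definition}

Throughout, $L$ is a standard Laplace random variable, with density $\frac12 e^{-|x|}$, independent of all other randomness. We write $\E[X; G]$ for the expectation of $X$ times the indicator of the event $G$.

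\subsection{Quantum Encoding of Datasets}
The basis encoding of $D$ is $\frac{1}{\sqrt n}\sum_i \ket{i,x_i}$. Computing $q$ into an extra qubit gives
\begin{equation}
\label{eq:state}
\frac{1}{\sqrt n}\sum_{i=1}^n \ket{i,x_i}\ket{q(x_i)}.
\end{equation}
The component whose last qubit is $1$ has norm $\sqrt\alpha = \sin\theta_\alpha$. Measuring that qubit therefore returns $1$ with probability $\alpha$, just as if $q$ were evaluated on a uniformly random row.

\section{Privacy Bounds for Quantum Encoded Datasets}
We treat the two methods in turn. The two subsections can be read independently.

\subsection{Privacy Amplification for Direct Measurement}
\label{sec:direct}
Fix integers $t\geq1$ and $k\geq0$, and a real $\epsilon>0$. The mechanism measures the last qubit in $t$ copies of the state~\eqref{eq:state}, counts the number $N$ of ones, and returns
\[
\M(D) = \frac{N}{t} + \frac{k}{t\epsilon}\,L .
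\]
Let $B(t,j) = \binom{t}{j}(1/n)^j(1-1/n)^{t-j}$, with $B(t,j)=0$ for $j>t$, and put
\[
\delta_k = 1-\sum_{j=0}^k B(t,j), \qquad \epsilon'_0 = 0, \qquad
\epsilon'_k = \ln\Bigg(\sum_{j=0}^k e^{j\epsilon/k}B(t,j)\Bigg) \quad (k\geq1).
\]

\begin{theorem}[cf.~{\cite[Theorem 6]{mab}}]
\label{thm:direct}
The mechanism $\M$ is $(\max\{0,\epsilon'_k\},\delta_k)$-DP. In particular, it is $(\epsilon'_k,\delta_k)$-DP whenever $\epsilon'_k\geq0$.
\end{theorem}

We will couple the outputs on two neighbors so that, from a common starting point, one is shifted up and the other is independently shifted down. The following lemma compares such a pair.

\begin{lemma}
\label{lem:shift}
Let $U,V\geq0$ be independent random variables taking finitely many values, and let $W=U+V$. Let $c\geq0$ and $A\geq\max\{1,\E[e^W;W\leq c]\}$. Then for every measurable $S\subseteq\mathbb{R}$,
\[
\Pr[L+U\in S] \leq A\Pr[L-V\in S] + \Pr[W>c].
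\]
\end{lemma}

\begin{proof}
The function $F(y)=\Pr[L\leq\ln y]$ equals $y/2$ for $0<y\leq1$ and $1-1/(2y)$ for $y\geq1$. It is concave, and
\begin{equation}
\label{eq:amgm}
aF(y)+\frac{1}{2ay}\geq1 \qquad\text{for all } a\geq1 \text{ and } y>0.
\end{equation}
Indeed, for $y\leq1$ this is the AM--GM inequality, and for $y\geq1$ the left side is $a-(a-1/a)/(2y)$, which is nondecreasing in $y$.

The densities $f$ of $L+U$ and $g$ of $L-V$ satisfy
\[
\frac{f(x)}{g(x)} = \frac{\E\, e^{|x|-|x-U|}}{\E\, e^{|x|-|x+V|}},
\]
where the numerator is nondecreasing in $x$ and the denominator is nonincreasing. So the set $\{f>Ag\}$, which maximizes $\int_S(f-Ag)$, is $\emptyset$, $\mathbb{R}$ or a half-line $(z,\infty)$. The claim is trivial for the first two. For $S=(z,\infty)$ it reads $R+AQ\geq\Pr[W\leq c]$, where
\[
R=\Pr[L+U\leq z]=\E\,F(e^{z-U})>0, \qquad Q=\Pr[L-V>z]=\E\,F(e^{-z-V})>0.
\]

If $z\geq0$, then $2Q=e^{-z}\,\E\,e^{-V}$. By independence, $Y=e^{-W}/(2Q)$ has $\E[Y\mid U]=e^{z-U}$, so Jensen's inequality gives $R\geq\E\,F(Y)$. The hypothesis on $A$ and Eq.~\eqref{eq:amgm} with $a=1$ now give
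\[
R+AQ \geq \E\Big[F(Y)+\frac{1}{2Y};\,W\leq c\Big] \geq \Pr[W\leq c].
\]

If $z<0$, then $2R=e^{z}\,\E\,e^{-U}$. This time $Y=e^{-W}/(2R)$ has $\E[Y\mid V]=e^{-z-V}$, so $Q\geq\E\,F(Y)$. The hypothesis on $A$ and Eq.~\eqref{eq:amgm} with $a=A$ give
\[
R+AQ \geq \E\Big[\frac{1}{2AY}+AF(Y);\,W\leq c\Big] \geq \Pr[W\leq c]. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Let $D$ and $D'$ differ in row $i$. If $q(x_i)=q(x'_i)$, the two outputs have the same distribution. Otherwise, name the datasets so that $q(x_i)=1$ and $q(x'_i)=0$. We prove the privacy inequality in both directions.

The count $N$ is distributed as the sum of $q$ over $t$ independent uniformly random rows. Use the same row indices for both datasets, and generate each index in two stages. First draw a provisional index uniformly from those other than $i$. Then, independently and with probability $1/n$, overwrite it with $i$. (If $n=1$, every draw is overwritten, and we take all provisional answers to be $0$.)

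Condition on the provisional draws, and suppose that $b$ of them have answer $1$. Let $I_0$ and $I_1$ count the overwritten draws whose provisional answers are $0$ and $1$, respectively. These counts are independent, and $I=I_0+I_1$ satisfies $\Pr[I=j]=B(t,j)$. Moreover,
\[
N=b+I_0 \ \text{ on } D, \qquad N=b-I_1 \ \text{ on } D'.
\]

If $k=0$, the outputs coincide unless $I>0$. This event has probability $\delta_0$, which gives both directions.

If $k\geq1$, put $\lambda=\epsilon/k$. The bijection $y\mapsto\lambda(ty-b)$ sends the outputs on $D$ and $D'$ to $L+\lambda I_0$ and $L-\lambda I_1$. For $W=\lambda I$ we have
\[
\E[e^W;W\leq\epsilon]=e^{\epsilon'_k}, \qquad \Pr[W>\epsilon]=\delta_k .
\]
Lemma~\ref{lem:shift} with $(U,V)=(\lambda I_0,\lambda I_1)$, $c=\epsilon$ and $A=\max\{1,e^{\epsilon'_k}\}$ gives one direction. For the other, negate the bijection, note that $-L$ is also standard Laplace, and take $(U,V)=(\lambda I_1,\lambda I_0)$.

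The parameters do not depend on the provisional draws, so averaging over these draws completes the proof.
\end{proof}

\subsection{Global Sensitivity for Amplitude Estimation}
\label{sec:angle}
The second method adds noise to $\theta_\alpha$, so its noise scale is set by the following bound. Theorem~8 of~\cite{mab} is the case $|\alpha-\alpha'|=1/n$ with $n\geq2$ an integer.

\begin{theorem}
\label{thm:angle}
Let $\theta_\alpha,\theta_{\alpha'}\in[0,\pi/2]$, with $\alpha=\sin^2\theta_\alpha$ and $\alpha'=\sin^2\theta_{\alpha'}$. Then
\[
|\theta_\alpha-\theta_{\alpha'}| \leq \sin^{-1}\sqrt{|\alpha-\alpha'|}.
\]
\end{theorem}

\begin{proof}
The numbers $u=\sin\theta_\alpha\cos\theta_{\alpha'}$ and $v=\cos\theta_\alpha\sin\theta_{\alpha'}$ are nonnegative, so $|u-v|\leq u+v$. Hence
\begin{equation}
\label{eq:line}
\sin^2(\theta_\alpha-\theta_{\alpha'}) = (u-v)^2 \leq |u^2-v^2|
= |\alpha(1-\alpha')-(1-\alpha)\alpha'| = |\alpha-\alpha'|.
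\end{equation}
Since $|\theta_\alpha-\theta_{\alpha'}|\leq\pi/2$, taking square roots and applying $\sin^{-1}$ gives the claim.
\end{proof}

Equality holds in Eq.~\eqref{eq:line} exactly when $u=v$ or $uv=0$, that is, when $\alpha=\alpha'$ or one of $\alpha,\alpha'$ lies in $\{0,1\}$. We obtain Corollary~1 of~\cite{mab}, its tightness, and its version for groups of rows.

\begin{corollary}
Let $q$ be a counting query, let $D$ and $D'$ differ in $r$ rows, and put $\alpha=q(D)$ and $\alpha'=q(D')$. Then $|\theta_\alpha-\theta_{\alpha'}|\leq\sin^{-1}\sqrt{r/n}$. If $q$ is not constant, some such pair attains the bound. In particular, the global sensitivity of the angle is then exactly $\sin^{-1}(1/\sqrt n)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:angle} with $|\alpha-\alpha'|\leq r/n$. For equality, take a dataset on which $q$ vanishes and replace $r$ of its rows by rows that satisfy $q$.
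\end{proof}

\section{Related Work}
\label{sec:related}
Differential privacy and the Laplace mechanism are due to Dwork et al.~\cite{dmns}, and amplitude estimation to Brassard et al.~\cite{bhmt}. Angrisani et al.~\cite{adk} studied repeated measurement of a quantum encoded dataset followed by Laplace noise. The two mechanisms for counting queries, the sensitivity bound and the parameters $(\epsilon'_k,\delta_k)$ come from Mukherjee et al.~\cite{mab}.

Their proof of the sensitivity bound compares secant slopes of $\sin^2$ by the mean value theorem. It then splits into cases according to the positions of the angles relative to the inflection point $\pi/4$. The inequality between the two ends of Eq.~\eqref{eq:line} already occurs inside the proof of their Lemma~3. There it is derived from the identity $\sin^2x-\sin^2x'=\sin(x+x')\sin(x-x')$ by minimizing the sine over an interval, and it serves only to bound the gap between the angles by $\pi/4$ in one of the cases. The same inequality is also the special case, for diagonal qubit states, of the bound of Pucha{\l}a and Miszczak~\cite{pm} that one minus the superfidelity is at most the trace distance. Our proof uses neither result.

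Direct measurement amounts to sampling with replacement. Balle et al.~\cite[Theorem~10]{bbg} bound the resulting amplification for a general mechanism in terms of its group privacy, with parameters different from $(\epsilon'_k,\delta_k)$. The work closest to Section~\ref{sec:direct} is that of Schuchardt et al.~\cite{sskg}, who give mechanism-specific bounds as divergences between mixtures, including for sampling with replacement. Laplace mixtures with opposite binomial shifts, like those to which we apply Lemma~\ref{lem:shift}, appear in their treatment of group privacy under Poisson sampling~\cite[Appendix~M]{sskg}. Couplings that first avoid the differing row and then insert it are used in~\cite{sskg,sdg}, and the reduction to half-lines is the classical Neyman--Pearson argument. What we add is the closed-form estimate of Lemma~\ref{lem:shift}, which we have not seen elsewhere.

\section{Conclusion}
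The sharp sensitivity of the angle in amplitude estimation follows from $|u-v|\leq u+v$ and the subtraction formula for the sine. The amplification bound for direct measurement follows from a two-stage description of sampling and one estimate for Laplace noise. We have not revisited the circuits, the depolarizing noise or the delegated computation discussed in~\cite{mab}. Our proof of Lemma~\ref{lem:shift} uses the exact tails of the Laplace distribution, and it would be interesting to know which other noise distributions give the same parameters.

\appendix

\section{Two Examples for Direct Measurement}
\label{app:examples}
The proofs above do not use these examples. The first shows why Theorem~\ref{thm:direct} needs a new argument, and the second shows why its statement contains a maximum. In both, $n=2$ and $k=1$. The rows of $D$ have answers $(1,1)$, and the rows of its neighbor $D'$ have answers $(1,0)$.

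\begin{example}[Conditioning]
Let $I$ be the number of times the differing row is sampled. The proof of Theorem~6 in~\cite{mab} uses the identity $\Pr[\M(D)\in S\mid I=0]=\Pr[\M(D')\in S]$. For $t=1$ and $S=(1,\infty)$, the left side is $1/2$, while the right side is $(1+e^{-\epsilon})/4<1/2$. What the Laplace noise does give is
\[
\Pr[\M(D)\in S\mid I=j]\leq e^{j\epsilon/k}\Pr[\M(D')\in S\mid I=j].
\]
The last probability depends on $j$, so it cannot be taken out of the sum over $j$.
\end{example}

\begin{example}[Negative $\epsilon'_k$]
Let $t=100$, $\epsilon=3$ and $S=(3/4,\infty)$. Then $e^{\epsilon'_1}=2^{-t}(1+te^3)<1$ and $\delta_1=1-2^{-t}(1+t)$. Since $\M(D)=1+L/300$,
\[
\Pr[\M(D)\in S]=1-\tfrac12e^{-75}>1-\tfrac12\,2^{-t}.
\]
The output $\M(D')$ has mean $1/2$ and variance $1/400+2/300^2$. Chebyshev's inequality gives $\Pr[\M(D')\in S]<0.041<e^{-3}$, and therefore
\[
e^{\epsilon'_1}\Pr[\M(D')\in S]+\delta_1 < 1-(1-e^{-3})\,2^{-t} < \Pr[\M(D)\in S].
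\]
Thus Eq.~\eqref{eq:dp} fails with the parameters $(\epsilon'_1,\delta_1)$.
\end{example}

\end{document}
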